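\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QMC}{\mathtt{QMonteCarlo}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}

\title{Least squares optimal stopping with one round of quantum Monte Carlo, and sharp black-box lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum least squares Monte Carlo algorithm of Doriguello, Luongo, Bao, Rebentrost and Santha treats an optimal stopping problem with $T$ dates and $m$ basis functions by making $\Theta(Tm^2)$ calls to quantum mean estimation in $T$ adaptive rounds. We determine how far both numbers can be reduced, for bounded payoffs and bounded, well-conditioned bases. After classical sampling, one round of $m(T-1)+1$ calls gives accuracy $\epsilon$, up to the approximation error of the basis. The total cost is $O(1/\epsilon)$ times a polynomial in the other parameters. We then prove two worst-case lower bounds for algorithms that use classical samples and scalar mean estimation as a black box. With one call fewer the speedup disappears: $\Omega(\epsilon^{-2}/\mathrm{poly}(m,T))$ samples are needed, even if the calls are adaptive and exact. If instead all calls must be chosen before any data are seen, the optimal cost is $\widetilde\Theta(\epsilon^{-2+2/m})$ for fixed $m\geq4$, horizon $T\geq 2$ and conditioning.
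\end{abstract}

\section{Introduction}

The holder of a Bermudan option decides at each of $T$ dates whether to collect a payoff or to wait. The price of the option is the value of an optimal stopping problem. In high dimension it is usually computed by simulation and regression: one moves backwards in time and fits the value of waiting by a combination of $m$ basis functions~\cite{LS,TVR}. Accuracy $\epsilon$ takes on the order of $\epsilon^{-2}$ simulated paths, all of which can be drawn in advance.

Quantum mean estimation~\cite{BHMT,Mon} reduces the cost of one expectation to about $\epsilon^{-1}$. Doriguello, Luongo, Bao, Rebentrost and Santha~\cite{DLBRS} carried this gain over to the least squares Monte Carlo (LSM) algorithm of Longstaff and Schwartz. They observe that quantum oracle calls, unlike sampled paths, cannot in general be reused. Accordingly, their algorithm returns to the quantum computer at every date, with a circuit built from all the answers received so far. In their conclusions they assert that a single use of quantum Monte Carlo does not suffice, and they attribute the speedup to the recursive computation of stopping times in superposition.

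In this work we ask how much of this interaction is necessary. We show that the quantum recursion can be removed, and that neither the number of calls nor the adaptivity of the resulting algorithm can be reduced without losing the quadratic speedup.

\subsection{Problem statement and past results}

Let $(X_t)_{t=0}^T$, $T\geq2$, be a Markov chain on a finite set $E$, with $X_0$ deterministic. The payoffs are $Z_t=z_t(X_t)$, and the quantity of interest is $\mathcal U_0:=\sup_\tau\E[Z_\tau]$, where $\tau\leq T$ ranges over stopping times. Let $\mathcal C_t$ be the continuation value at time $t$, that is, the best expected payoff given $X_t$ if one stops after time $t$. For $t\in[T-1]$ we are given a vector $\vec e_t:E\to\R^m$ of basis functions. We write $\mathcal I(T,m,\sigma)$ for the class of instances with
\[
0\leq z_t\leq1,\qquad \|\vec e_t(x)\|_2\leq1\ \text{ for all }x,\qquad A_t:=\E[\vec e_t(X_t)\vec e_t(X_t)^\top]\succeq\sigma I .
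\]
Taking traces shows that $\sigma\leq1/m$. The \emph{approximation error} is
\[
\eta:=\Big(\sum_{t=1}^{T-1}\eta_t^2\Big)^{1/2},\qquad \eta_t:=\min_{a\in\R^m}\|a\cdot\vec e_t(X_t)-\mathcal C_t\|_{L^2}.
\]

\begin{problem}\label{prob}
Given $\epsilon\in(0,1)$ and an instance in $\mathcal I(T,m,\sigma)$, output $\widetilde{\mathcal U}_0$ such that $|\widetilde{\mathcal U}_0-\mathcal U_0|\leq\epsilon+\eta$ with probability at least $2/3$.
\end{problem}

\subsubsection{Regression algorithms}

Longstaff and Schwartz~\cite{LS} regress realized payoffs, whereas Tsitsiklis and Van Roy~\cite{TVR} regress the fitted value at the next date. Convergence and sample complexity are studied in~\cite{CLP,Egl,Zan}. The quantum algorithm of~\cite{DLBRS} follows the first scheme. It makes $(T-1)(m^2+m)+1$ mean estimation calls in $T$ rounds and has error $5^T(\epsilon+\max_t\eta_t)$ in time $\widetilde O(T^2m^4/(\sigma^2\epsilon))$, for unit oracle costs. Miyamoto~\cite{Miy} uses Chebyshev interpolation and also proceeds date by date. Sun, Wang and Blanchet~\cite{SWB} reach cost $\widetilde O(1/\epsilon)$ at fixed horizon for general repeatedly nested expectations, by a recursive method that needs no basis. The exponent $1$ is optimal already for a single mean~\cite{NW}. We know of no earlier algorithm that attains it for Problem~\ref{prob} with one round of non-nested calls, and of no earlier lower bound on the number of calls or rounds.

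\subsubsection{Adaptivity in other settings}

Black-box mean estimation resembles the statistical query model, in which non-adaptive algorithms can be exponentially weaker than adaptive ones~\cite{KLNRS,DF}. Those separations do not apply here, because our algorithms also see samples, and $O(\epsilon^{-2})$ samples solve the problem without interaction. On the algorithmic side, one-step methods in distributed statistics correct a small-sample estimate by one accurate gradient~\cite{SSZ,JLY}. Recentring around a previous iterate is also the basis of variance-reduced value iteration~\cite{SWWY} and of its quantum version~\cite{WSKKR}, which use many rounds. Our algorithm applies this idea to the non-smooth recursion of~\cite{TVR}.

\subsection{Our results}

We consider algorithms that learn about the chain from classical paths and from a subroutine $\QMC$ for scalar means, of which they use only the accuracy guarantee. The cost counts paths and uses of the quantum sampler (Definition~\ref{def:model}). The algorithm of~\cite{DLBRS} is of this \emph{black-box} kind. Put
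\[
K:=m(T-1)+1 .
\]

\begin{theorem}[Informal version of Theorem~\ref{thm:one}]
Problem~\ref{prob} can be solved by drawing classical paths and then making $K$ calls to $\QMC$ in one round, at total cost $\widetilde O\big((T^3/\sigma+mT^2/\sqrt\sigma)/\epsilon\big)$.
\end{theorem}

The quantum computer is thus needed only for the mean of one vector in $\R^K$. Each coordinate depends on two consecutive states of the path. No stopping time is computed in superposition, and the matrices $A_t$ are estimated classically. The polynomial dependence on $T$ is inherited from~\cite{TVR}.

The idea is that $1/\epsilon$ classical paths locate all regression coefficients to within $\sqrt\epsilon$. The quantum round measures the residuals of the normal equations at that point. What remains to be estimated is the mean of a variable of size $\sqrt\epsilon$, and another $1/\epsilon$ classical paths give this to within $\epsilon$.

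The number $K$ is an exact threshold.

\begin{theorem}[Informal version of Theorem~\ref{thm:calls}]
For $\sigma\leq1/(4m)$, a black-box algorithm for Problem~\ref{prob} that makes at most $K-1$ calls needs $\Omega(\epsilon^{-2}/\mathrm{poly}(m,T))$ classical paths. This holds even if the calls are adaptive, free and exact.
\end{theorem}

One adaptive step remains in our algorithm, since its calls depend on the classical paths. Call an algorithm \emph{oblivious} if it chooses its calls, possibly at random, before seeing any data.

\begin{theorem}[Informal version of Theorems~\ref{thm:obl-up} and~\ref{thm:obl-low}]
Fix $m\geq4$, $T\geq2$ and $\sigma\leq1/(8m)$. The optimal cost of an oblivious black-box algorithm for Problem~\ref{prob} is $\widetilde\Theta(\epsilon^{-2+2/m})$.
\end{theorem}

So oblivious algorithms do have a polynomial speedup, but it fades as the basis grows. Both lower bounds use only instances with $\eta=0$. They therefore hold whatever dependence on the approximation error is allowed, including that of~\cite{DLBRS}. The hard instances depend on $\epsilon$, and the bounds make no claim about arbitrary quantum circuits.

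\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\sd(g)$ for the standard deviation of $g$, and we abbreviate $\vec e_t(X_t)$ to $\vec e_t$. The notation $\widetilde O$ hides logarithmic factors.

\subsection{Computational model}

\begin{definition}[Black-box algorithm]\label{def:model}
The algorithm knows $E$, the payoffs, the basis and $\sigma$. It accesses the law of the chain in two ways.
\begin{enumerate}
\item It may draw an independent path, at cost $1$.
\item It may call $\QMC(g,k,\delta)$, where $g:E^T\to\R$, $k\in\mathbb N$ and $\delta\in(0,1/2]$, at cost $k\lceil\log_2(1/\delta)\rceil$. The answer $\widetilde\mu$ is produced with fresh randomness and satisfies
\[
\Pr\big[|\widetilde\mu-\E[g]|>\sd(g)/k\big]\leq\delta .
\]
\end{enumerate}
The algorithm must be correct for every implementation of $\QMC$ with this guarantee. Its cost is the worst-case total cost.
\end{definition}

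Kothari and O'Donnell~\cite{KO} achieve error $\sd(g)/k$ with probability $2/3$ from $O(k)$ controlled uses of the quantum sampler and its inverse. Taking medians implements item~2 at the stated cost, up to a constant. The calls in~\cite{DLBRS} have a target accuracy $\epsilon'$ and a variance bound $s^2$, and correspond to $k=\lceil s/\epsilon'\rceil$. A \emph{round} is a set of calls none of which depends on the answer to another.

\subsection{The projected dynamic programming}

The Snell envelope satisfies $\mathcal U_T=Z_T$, $\mathcal C_t=\E[\mathcal U_{t+1}|X_t]$ and $\mathcal U_t=\max\{Z_t,\mathcal C_t\}$. At time $0$ we use the one-dimensional basis $\vec e_0:=1$, so $A_0=1$ and $\eta_0=0$. For $t<T$ define
\[
\|a\|_t:=\|A_t^{1/2}a\|_2=\|a\cdot\vec e_t\|_{L^2},\qquad V_t(a):=\max\{Z_t,\min\{1,a\cdot\vec e_t\}\}.
\]
Note that $|a\cdot\vec e_t|\leq\|a\|_2\leq\|a\|_t/\sqrt\sigma$. At time $T$ all coefficient vectors are $0$ by convention, and $V_T:=Z_T$. Let
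\[
\Phi_t(a):=A_t^{-1}\E[\vec e_t\,V_{t+1}(a)],\qquad a_t^*:=\Phi_t(a^*_{t+1})\quad(0\leq t<T).
\]
The next lemma is essentially from~\cite{TVR}.

\begin{lemma}\label{lem:tvr}
We have $\|\Phi_t(a)\|_t\leq1$ and $\|\Phi_t(a)-\Phi_t(a')\|_t\leq\|a-a'\|_{t+1}$. Moreover, $|a_0^*-\mathcal C_0|\leq\eta$.
\end{lemma}
\begin{proof}
Let $\Pi_t$ be the orthogonal projection of $L^2$ onto the span of the components of $\vec e_t$. Then $\Phi_t(a)\cdot\vec e_t=\Pi_tV_{t+1}(a)$. The first two claims follow because $V_{t+1}(a)$ lies in $[0,1]$ and is a $1$-Lipschitz function of $a\cdot\vec e_{t+1}$.

Put $D_t:=\|a^*_t\cdot\vec e_t-\mathcal C_t\|_{L^2}$ and $D_T:=0$. We have $\Pi_t\mathcal C_t=\Pi_t\mathcal U_{t+1}$, and all continuation values are at most $1$. Pythagoras' theorem gives
\[
D_t^2=\eta_t^2+\|\Pi_t(V_{t+1}(a^*_{t+1})-\mathcal U_{t+1})\|_{L^2}^2\leq\eta_t^2+D_{t+1}^2 .
\]
Hence $D_0\leq\eta$.
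\end{proof}

We write $\widehat\E$ for the average over a batch of $N$ independent paths, and $\widehat A_t:=\widehat\E[\vec e_t\vec e_t^{\,\top}]$.

\begin{lemma}\label{lem:conc}
Let $Y$ be a fixed function of the path with $\|Y\|_{L^2}\leq b$ and $|Y|\leq b/\sqrt\sigma$. Let $0<\zeta\leq1/2$ and $N\geq3\ln(4m/\delta')/(\sigma\zeta^2)$. With probability at least $1-\delta'$, the matrix $\widehat A_t$ is invertible and, for every vector $u$,
\[
\big\|\widehat A_t^{-1}\big(u+(\widehat\E-\E)[\vec e_tY]\big)\big\|_t\leq2\|u\|_2/\sqrt\sigma+2\zeta b .
\]
\end{lemma}
\begin{proof}
We use the matrix Bernstein inequality~\cite[Theorem~1.6]{Tro}. If a random $d_1\times d_2$ matrix $M$ has $\|M\|\leq B$ and $\|\E[MM^\top]\|,\|\E[M^\top M]\|\leq v$, it gives
\[
\Pr\big[\|(\widehat\E-\E)[M]\|\geq\zeta\big]\leq(d_1+d_2)\exp\Big(-\frac{N\zeta^2}{2v+4B\zeta/3}\Big).
\]
Let $w:=A_t^{-1/2}\vec e_t$, so $\|w\|_2^2\leq1/\sigma$ and $\E[ww^\top]=I$. Both $M=ww^\top$ and $M=wY/b$ satisfy the hypotheses with $B=v=1/\sigma$. So with probability at least $1-\delta'$ we have $\widehat A_t\succeq A_t/2$ and $\|(\widehat\E-\E)[wY]\|_2\leq\zeta b$. The former implies $\|\widehat A_t^{-1}u'\|_t\leq2\|A_t^{-1/2}u'\|_2$ for all $u'$, and the claim follows.
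\end{proof}

\section{Quantum algorithm with a single round}

Algorithm~\ref{alg} places one quantum round between two classical backward passes. It outputs $0$ if it meets a singular matrix.

\begin{algorithm}[ht]
\caption{Optimal stopping with one round of quantum Monte Carlo}\label{alg}
\begin{algorithmic}[1]
\Require An instance in $\mathcal I(T,m,\sigma)$ and $\epsilon,\delta\in(0,1)$.
\State $N:=\lceil300T^2\ln(16mT/\delta)/(\sigma\epsilon)\rceil$ and $k:=\lceil20T/(\sqrt\sigma\epsilon)\rceil$.
\State Draw $2T$ batches of $N$ paths. Each loop iteration below forms $\widehat\E$ and $\widehat A_t$ from a new batch.
\For{$t=T-1$ to $0$}
\State $\bar a_t:=\widehat A_t^{-1}\widehat\E[\vec e_t\,V_{t+1}(\bar a_{t+1})]$.
\EndFor
\State Let $g_t:=\vec e_t\,\big(V_{t+1}(\bar a_{t+1})-\bar a_t\cdot\vec e_t\big)$ for $0\leq t<T$.
\State Apply $\QMC(\cdot,k,\delta/(2K))$ to all $K$ coordinates, obtaining estimates $\gamma_t$ of $\E[g_t]$.
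\For{$t=T-1$ to $0$}
\State $\widetilde a_t:=\bar a_t+\widehat A_t^{-1}\big(\gamma_t+\widehat\E\big[\vec e_t\,\big(V_{t+1}(\widetilde a_{t+1})-V_{t+1}(\bar a_{t+1})\big)\big]\big)$.
\EndFor
\State Output $\widetilde{\mathcal U}_0:=\max\{Z_0,\widetilde a_0\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
On every instance in $\mathcal I(T,m,\sigma)$, Algorithm~\ref{alg} satisfies $|\widetilde{\mathcal U}_0-\mathcal U_0|\leq\epsilon+\eta$ with probability at least $1-\delta$. It makes $K$ calls in one round and has cost
\[
O\left(\Big(\frac{T^3}{\sigma}+\frac{mT^2}{\sqrt\sigma}\Big)\frac{\log(mT/\delta)}{\epsilon}\right).
\]
\end{theorem}
\begin{proof}
The cost is $2TN+Kk\lceil\log_2(2K/\delta)\rceil$, which is as claimed. Put $\zeta:=\sqrt\epsilon/(10T)$. We apply Lemma~\ref{lem:conc} with $\delta'=\delta/(4T)$ once to each batch, conditionally on everything computed before that batch is used. With probability at least $1-\delta$, all these applications and all $K$ calls succeed. We work on this event.

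\emph{First pass.} Take $Y:=V_{t+1}(\bar a_{t+1})-\Phi_t(\bar a_{t+1})\cdot\vec e_t$. Then $\E[\vec e_tY]=0$, and $Y$ satisfies the hypotheses of Lemma~\ref{lem:conc} with $b=2$. Therefore
\[
\|\bar a_t-\Phi_t(\bar a_{t+1})\|_t=\|\widehat A_t^{-1}\widehat\E[\vec e_tY]\|_t\leq4\zeta .
\]
By Lemma~\ref{lem:tvr}, $\|\bar a_t-a_t^*\|_t\leq4T\zeta\leq1$ for all $t$. In particular $\|\bar a_t\|_t\leq2$.

\emph{Quantum round.} The variances of the coordinates of $g_t$ sum to at most $\E\|g_t\|_2^2\leq(1+\|\bar a_t\|_t)^2\leq9$. Hence $\|\gamma_t-\E[g_t]\|_2\leq3/k$.

\emph{Second pass.} Let $r_t:=\|\widetilde a_t-a_t^*\|_t$, with $r_T=0$. Put
\[
u_t:=\Phi_t(\widetilde a_{t+1})-\bar a_t,\qquad Y:=V_{t+1}(\widetilde a_{t+1})-V_{t+1}(\bar a_{t+1})-u_t\cdot\vec e_t .
\]
The definition of $\Phi_t$ gives $\E[g_t]+\E[\vec e_tY]=0$. Consequently
\[
\widetilde a_t-\Phi_t(\widetilde a_{t+1})=\widehat A_t^{-1}\big(\gamma_t+\widehat\E[\vec e_tY]\big)=\widehat A_t^{-1}\big(\gamma_t-\E[g_t]+(\widehat\E-\E)[\vec e_tY]\big).
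\]
Both $\|\widetilde a_{t+1}-\bar a_{t+1}\|_{t+1}$ and $\|u_t\|_t$ are at most $r_{t+1}+4T\zeta$. So Lemma~\ref{lem:conc} applies with $b=2(r_{t+1}+4T\zeta)$, and
\[
r_t\leq r_{t+1}+\frac6{k\sqrt\sigma}+4\zeta(r_{t+1}+4T\zeta)\leq\Big(1+\frac{0.4}T\Big)r_{t+1}+\frac{0.46\,\epsilon}T .
\]
Thus $r_0\leq0.46\,e^{0.4}\epsilon\leq\epsilon$. By Lemma~\ref{lem:tvr}, $|\widetilde{\mathcal U}_0-\mathcal U_0|\leq|\widetilde a_0-\mathcal C_0|\leq\epsilon+\eta$.
\end{proof}

The classical computation is also linear in $1/\epsilon$: the two passes take $O(TNm^2+Tm^3)$ arithmetic operations. Evaluating an integrand takes one payoff query, at most $2m$ basis queries and $O(m)$ operations.

\section{Lower bound on the number of calls}

We construct a family of chains whose path law is affine in $K$ parameters and whose value is non-constant along every line. After $K-1$ calls, a line of parameters remains undetermined. Using a Gaussian prior to handle adaptive linear measurements is standard in information-based complexity~\cite{TWW}.

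\begin{theorem}\label{thm:calls}
There is an absolute constant $c>0$ with the following property. Let $m\geq1$, $T\geq2$ and $\sigma\leq1/(4m)$. Suppose that a black-box algorithm solves Problem~\ref{prob} on all instances with $\eta=0$, using at most $K-1$ calls and at most $n\geq1$ classical paths. Then
\[
n\geq\frac{c}{m^4T^{10}\epsilon^2}.
\]
This remains true if the algorithm is only required to work when every call returns the exact mean.
\end{theorem}
\begin{proof}
\emph{The instances.} Let $p:=1/T$ and $h:=1/(20\sqrt n)$. The parameter is $\theta=(\theta_0,(\theta_{t,i})_{t\in[T-1],i\in[m]})\in\R^K$ with $\|\theta\|_2\leq1$. Besides the initial state there are states $\mathsf{win}$ and $\mathsf{dead}$, and live states $(i,u)$ with a type $i\in[m]$ and an offer $u$. A fresh offer equals $\bot$ with probability $1-p$. Otherwise it is uniform on $[-1,1]$, rounded to a finite grid in $[-1,1]$ of mesh at most $\epsilon$.

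From $(i,u)$ at time $t$, the chain moves with probability $1-p$ to a live state of type $i$ with a fresh offer. It moves to $\mathsf{win}$ with probability $p(\frac12+h\theta_{t,i})$ and to $\mathsf{dead}$ with probability $p(\frac12-h\theta_{t,i})$. The first step is the same, with parameter $\theta_0$ and a uniformly random type. Both $\mathsf{win}$ and $\mathsf{dead}$ lead to $\mathsf{dead}$.

The state $\mathsf{win}$ pays $1$. Before time $T$, a live state with $u\neq\bot$ pays $\frac12+hu$. At time $T$, every live state pays $\frac12$. All other payoffs are $0$.

The basis consists of the indicators of the $m$ live types, so $A_t=(1-p)^tI/m\succeq I/(4m)$. The continuation value depends only on the type on live states, and it vanishes at $\mathsf{win}$ and $\mathsf{dead}$. Hence $\eta=0$.

A path contains at most one transition whose probability depends on $\theta$. Therefore the path law $P_\theta$ is affine in $\theta$, and $|dP_\theta/dP_0-1|\leq2h$. By Pinsker's inequality, $P_\theta^{\otimes n}$ and $P_0^{\otimes n}$ have total variation distance at most $\sqrt{2nh^2}<0.08$.

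\emph{The value.} First ignore the rounding of offers. Write the continuation values as $\frac12+hy_{t,i}$, and write $\mathcal U_0=\frac12+hy_0$. For $u$ uniform on $[-1,1]$ and $|y|\leq1$, set
\[
\varphi(y):=y+p\,\E[(u-y)^+]=y+p(1-y)^2/4 .
\]
This function maps $[-1,1]$ into itself, with $1-p\leq\varphi'\leq1$ and $\varphi''=p/2$. The dynamic programming reads
\[
y_{T-1,i}=p\theta_{T-1,i},\qquad y_{t,i}=p\theta_{t,i}+(1-p)\varphi(y_{t+1,i}),\qquad y_0=p\theta_0+\frac{1-p}m\sum_{i=1}^m\varphi(y_{1,i}),
\]
and all these numbers lie in $[-1,1]$. Rounding changes $\varphi$ by at most $p\epsilon$, so it changes $\mathcal U_0$ by at most $\epsilon$.

Let $v=(v_0,v')\in\R\times\R^{K-1}$ be a unit vector, and let dots denote derivatives in direction $v$. We claim that one of the following bounds holds throughout the unit ball:
\begin{equation}\label{eq:alt}
|\dot y_0|\geq p/2\qquad\text{or}\qquad\ddot y_0\geq\beta:=p^4/(2048m).
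\end{equation}
Suppose first that $\|v'\|_2\leq1/(4\sqrt T)$. The recursion gives $|\dot y_{1,i}|\leq p\sum_t|v_{t,i}|$, so
\[
|\dot y_0|\geq p\big(|v_0|-\sqrt{T/m}\,\|v'\|_2\big)\geq p/2 .
\]
Suppose now that $\|v'\|_2>1/(4\sqrt T)$. With $\dot y_{T,i}:=0$, the recursion gives $p|v_{t,i}|\leq|\dot y_{t,i}|+|\dot y_{t+1,i}|$. Hence $\sum_{t,i}\dot y_{t,i}^2\geq p^2\|v'\|_2^2/4\geq p^3/64$. Differentiating twice, we get $\ddot y_{T-1,i}=0$ and
\[
\ddot y_{t,i}=(1-p)\Big(\varphi'(y_{t+1,i})\,\ddot y_{t+1,i}+\frac p2\,\dot y_{t+1,i}^2\Big),
\]
with the same formula, averaged over $i$, for $\ddot y_0$. Since $(1-p)^{2T}\geq1/16$, unrolling gives $\ddot y_0\geq\frac p{32m}\sum_{t,i}\dot y_{t,i}^2\geq\beta$. This proves Eq.~\eqref{eq:alt}.

\emph{The algorithm.} We may assume that all paths are drawn first. Draw $\theta\sim\mathcal N(0,I/(100K))$, so that $\|\theta\|_2\leq1$ with probability at least $0.99$. Consider the experiment in which the paths come from $P_0$, while a call on $g$ is answered by $\E_{P_\theta}[g]$. We extend this answer affinely to all $\theta\in\R^K$, and allow at most $K-1$ calls. Write the output as $\frac12+h\widetilde y$ and put $\epsilon_1:=2\epsilon/h$. By correctness and the total variation bound, the event
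\[
\mathcal E:=\{\|\theta\|_2\leq1\ \text{ and }\ |y_0(\theta)-\widetilde y|\leq\epsilon_1\}
\]
has probability at least $2/3-0.01-0.08>1/2$.

Condition on the paths and on the algorithm's coins, which are independent of $\theta$. The calls are now adaptive linear measurements of $\theta$. By Gram--Schmidt, and by adding measurements if necessary, we may assume that they are taken along exactly $K-1$ orthonormal directions. After each measurement, the unmeasured component of $\theta$ is still a centred isotropic Gaussian. So, given all answers, $\widetilde y$ is fixed and $\theta=\theta^\circ+\lambda v$. Here $\theta^\circ$ and the unit vector $v$ are fixed, and $\lambda\sim\mathcal N(0,1/(100K))$ has density at most $5\sqrt K$.

The values of $\lambda$ with $\|\theta\|_2\leq1$ form an interval. In the first case of Eq.~\eqref{eq:alt}, those in $\mathcal E$ have measure at most $4T\epsilon_1$. In the second case, $y_0$ has at most two monotone pieces, and on each piece it changes by at least $\beta L^2/2$ over any interval of length $L$. The measure is then at most $4\sqrt{\epsilon_1/\beta}$. Therefore
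\[
\tfrac12\leq20\sqrt K\max\big\{T\epsilon_1,\sqrt{\epsilon_1/\beta}\big\}.
\]
Since $K\leq mT$, this forces $\epsilon_1=\Omega(1/(m^2T^5))$. The theorem follows from $\epsilon_1=40\epsilon\sqrt n$.
\end{proof}

Because exact answers are allowed, the theorem also covers black-box multivariate estimators such as~\cite{CHJ}, with each coordinate counted as one call.

\section{Oblivious algorithms}

We now allow any number of calls, but require them to be chosen before any path or answer is seen. In this section $m\geq4$, $T$ and $\sigma$ are fixed.

\subsection{Upper bound}

An oblivious algorithm must be ready to evaluate $\Phi_t$ at a point that it does not yet know. We interpolate in the coefficient vector on several scales, as in multilevel parametric integration~\cite{HS,Wie}. The interpolation corrections are sparse along grid lines, so several of them can share a call. We group them by hashing, as in~\cite{CCF}, and subtract the collisions using classical paths.

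\begin{lemma}\label{lem:sketch}
Fix $m\geq4$, $R\in\mathbb N$ and $\delta\in(0,1)$. Let $t\in[T-1]$, and let $w$ be a known function of the path with $|w|\leq1$. There is an oblivious procedure of cost $\widetilde O(\epsilon^{-2+2/m})$ that produces a random function $\widetilde F$ such that, for each fixed $a\in[-R,R]^m$,
\[
\Pr\big[|\widetilde F(a)-\E[wV_t(a)]|>\epsilon\big]\leq\delta .
\]
\end{lemma}
\begin{proof}
Constants in this proof depend on $m$, $R$ and $\delta$. Split $w$ into $m$ terms according to the first index $i$ at which $|e_{t,i}|=\|\vec e_t\|_\infty$. Treating each term with parameters $\epsilon/m$ and $\delta/m$, we may assume that one index $i$ attains the maximum wherever $w\neq0$. Write $f(a):=wV_t(a)$.

Let $G_j:=2^{-j}\mathbb Z^m\cap[-R,R]^m$, and let $I_j$ be multilinear interpolation in $a$ on $G_j$. Thus $I_jf(a)=\sum_{b\in G_j}\lambda_{j,b}(a)f(b)$, with non-negative weights that sum to $1$. For $b\in G_j$, $j\geq1$, put $d_{j,b}:=f(b)-I_{j-1}f(b)$. Let $J:=\lceil\frac1m\log_2(1/\epsilon)\rceil$. Since $I_jI_{j-1}=I_{j-1}$,
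\begin{equation}\label{eq:levels}
f(a)=\sum_{b\in G_0}\lambda_{0,b}(a)f(b)+\sum_{j=1}^J\sum_{b\in G_j}\lambda_{j,b}(a)\,d_{j,b}+\big(f(a)-I_Jf(a)\big).
\end{equation}
The last term is at most $m2^{-J}$ in absolute value.

Fix a path with $w\neq0$ and $\vec e_t\neq0$; on the other paths all $d_{j,b}$ vanish. On a cell of $G_{j-1}$ containing $b$, the number $a\cdot\vec e_t$ stays within $2m2^{-j}|e_{t,i}|$ of $b\cdot\vec e_t$. Hence $|d_{j,b}|\leq2m2^{-j}$. Unless $b\cdot\vec e_t$ is within $2m2^{-j}|e_{t,i}|$ of $Z_t$ or of $1$, the function $f$ is affine on the cell and $d_{j,b}=0$. Along a line of $G_j$ in direction $i$, the number $b\cdot\vec e_t$ moves in steps of $2^{-j}|e_{t,i}|$. So, on every path, at most $8m+2$ of the $d_{j,b}$ on each such line are non-zero.

Let $\epsilon_1:=c\epsilon/(J+1)$ for a small constant $c$. For every level $j\in[J]$ and every line in direction $i$, assign the nodes of the line independently and uniformly to $4^{J-j}$ buckets. For each bucket, let $S$ be the sum of $d_{j,b}$ over its nodes, so $|S|=O(2^{-j})$. Estimate every $\E[S]$, and $\E[f(b)]$ for every $b\in G_0$, to accuracy $\epsilon_1$ by $\QMC$, with total failure probability at most $\delta/2$. Also draw $N:=\lceil4^{-J}/\epsilon_1^2\rceil=\widetilde O(\epsilon^{-2+2/m})$ paths.

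Level $0$ costs $\widetilde O(1/\epsilon)$. Level $j\geq1$ has $O(2^{j(m-1)})$ lines, so it costs
\[
\widetilde O\big(2^{j(m-1)}\cdot4^{J-j}\cdot2^{-j}/\epsilon\big)=\widetilde O\big(2^{j(m-4)}4^J/\epsilon\big)=\widetilde O\big(2^{J(m-2)}/\epsilon\big)=\widetilde O(\epsilon^{-2+2/m}),
\]
where we used $m\geq4$.

To define $\widetilde F(a)$, estimate the mean of each term of Eq.~\eqref{eq:levels}. For level $0$ use the quantum estimates, and for the last term use the empirical mean. For $\E[d_{j,b}]$, take the quantum estimate of $\E[S]$ for the bucket of $b$ and subtract $\widehat\E[S-d_{j,b}]$.

If all calls succeed, their errors contribute at most $(J+1)\epsilon_1$. On any fixed path, $S-d_{j,b}\neq0$ with probability at most $(8m+2)4^{j-J}$ over the assignment. Its second moment over the path and the assignment is therefore $O(4^{j-J}4^{-j})=O(4^{-J})$. So each empirical mean that we use has expected absolute error $O(2^{-J}/\sqrt N)=O(\epsilon_1)$. The weights on each level sum to $1$, so the total sampling error has expectation $O((J+1)\epsilon_1)$. Markov's inequality finishes the proof when $c$ is small enough.
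\end{proof}

\begin{theorem}\label{thm:obl-up}
For fixed $m\geq4$, $T$ and $\sigma$, there is an oblivious black-box algorithm for Problem~\ref{prob} with cost $\widetilde O(\epsilon^{-2+2/m})$.
\end{theorem}
\begin{proof}
Let $\epsilon':=c\epsilon$ for a small $c=c(m,T,\sigma)$, and let $R:=\lceil2/\sqrt\sigma\rceil$. Estimate the entries of all $A_t$ and of $\E[\vec e_{T-1}Z_T]$ to accuracy $\epsilon'$ by direct calls. For each $t\leq T-2$ and each coordinate of $a\mapsto\E[\vec e_tV_{t+1}(a)]$, run an independent copy of Lemma~\ref{lem:sketch} with accuracy $\epsilon'$. Choose the failure probabilities to sum to at most $1/3$.

Now compute $\widetilde a_t:=\widetilde A_t^{-1}\widetilde b_t$ backwards in time, where $\widetilde b_t$ is the estimate of $\E[\vec e_tV_{t+1}(a)]$ at $a=\widetilde a_{t+1}$. Abort if this is undefined. The vector $\widetilde a_{t+1}$ is independent of the copies used at time $t$, so the pointwise guarantee of the lemma applies. As long as the estimates succeed, $A_t\succeq\sigma I$ gives $\|\widetilde a_t-\Phi_t(\widetilde a_{t+1})\|_t=O(\epsilon')\leq\epsilon/T$. In particular $\|\widetilde a_t\|_2\leq R$. By Lemma~\ref{lem:tvr}, the output $\max\{Z_0,\widetilde a_0\}$ is within $\epsilon+\eta$ of $\mathcal U_0$.
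\end{proof}

\subsection{Lower bound}

We hide a perturbation in a thin slab around a random exercise boundary. The main point is that no fixed integrand correlates with many such slabs. Below, $c$ and $C$ denote positive constants that depend only on $m$.

Let $d:=m-1$, and let $\nu$ be the uniform distribution on $\mathcal D:=[-1,1]^d\times[\frac14,\frac34]$. Inner products and norms are those of $L^2(\nu)$. Let $a=(a_0,a')$ be uniform on $[\frac7{16},\frac9{16}]\times[-\frac1{16d},\frac1{16d}]^d$, and put $\ell_a(x):=a_0+a'\cdot x$, which lies in $[\frac38,\frac58]$ for $x\in[-1,1]^d$. Fix a bounded function $\phi$, supported on $[-1,1]$, such that
\[
\int\phi(s)s^j\,ds=0\quad(0\leq j<d),\qquad\int\phi(s)(1-|s|)\,ds=1 .
\]
For example, subtract from $1-|s|$ its projection in $L^2[-1,1]$ onto polynomials of degree less than $d$, and rescale. For $0<h\leq1/8$ define
\[
\pi_a(x,u):=h^{-1}\phi\big((u-\ell_a(x))/h\big).
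\]
The following bound is a form of the Parseval relation for ridge functions~\cite{Can}. We prove it in Appendix~\ref{app}.

\begin{lemma}\label{lem:ridge}
For every real $g\in L^2(\nu)$, we have $\E_a[\langle g,\pi_a\rangle^2]\leq Ch^d\|g\|^2$.
\end{lemma}

\begin{theorem}\label{thm:obl-low}
Let $m\geq4$, $T\geq2$ and $\sigma\leq1/(8m)$, and let $\epsilon$ be sufficiently small in terms of $m$. Every oblivious black-box algorithm that solves Problem~\ref{prob} on all instances with $\eta=0$ has cost at least $c\,\epsilon^{-2+2/m}$.
\end{theorem}
\begin{proof}
It suffices to treat $T=2$. To extend the horizon, attach an independent uniform label in $[m]$ at each time $t\geq2$, use the indicators of the labels as the basis, and let the chain consist of labels alone, with zero payoffs, after time $2$. Averaging an integrand over the labels preserves its mean and does not increase its variance. So calls on the longer chain can be simulated at the same cost.

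Let $n$ bound the cost. By increasing $n$, we may assume that it exceeds a large constant. Put $h:=c_0n^{-1/(2d)}$ and $\alpha:=c_1n^{-1/2}$, with small constants $c_0,c_1$ chosen below. We show that $\epsilon\geq\alpha h/16$. Since $\alpha h=c_0c_1n^{-m/(2m-2)}$, this proves the theorem.

\emph{The instances.} Divide each side of $\mathcal D$ into $q:=\lceil2\|\phi\|_{L^1}/h\rceil$ equal parts. This gives $M=q^m=O(n^{m/(2m-2)})=O(n^{2/3})$ cells $y$, with centres $(x_y,u_y)$. We identify functions of $y$ with functions on $\mathcal D$ that are constant on cells. A bar denotes averaging over each cell. The slab $S_a:=\{|u-\ell_a(x)|\leq h\}$ has measure $4h$. Hence
\[
\mu_a:=\frac12+\frac{\overline{\mathbf 1}_{S_a}}{8h}
\]
is a probability density with respect to $\nu$, with $\mu_a\geq1/2$ and $|\bar\pi_a|\leq C\mu_a$.

Call $\theta\in\R^M$ \emph{valid} if $|\theta(y)|\leq\mu_a(y)/2$ for all $y$. For valid $\theta$, the state $X_1=(y,s)$, with $s\in\{-1,0,1\}$, has law
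\[
\Pr[X_1=(y,1)]=\Pr[X_1=(y,-1)]=\frac{\mu_a(y)+\theta(y)}{4M},\qquad\Pr[X_1=(y,0)]=\frac{\mu_a(y)-\theta(y)}{2M}.
\]
Given $X_1$, the state $X_2\in\{0,1\}$ equals $1$ with probability $\ell_a(x_y)$. The payoffs are $Z_0=0$, $Z_1=u_y+hs$ and $Z_2=X_2$. The basis is $\vec e_1=(1,x_y)/\sqrt m$. Neither the payoffs nor the basis depend on $(a,\theta)$. The continuation value is $\ell_a(x_y)$, so $\eta=0$. Under $\nu$, the coordinates of $x_y$ are independent and centred, with variance at least $1/4$. As $\mu_a\geq1/2$, we get $A_1\succeq I/(8m)$.

For any $u$ and $\ell$ we have $\max\{u+h,\ell\}+\max\{u-h,\ell\}-2\max\{u,\ell\}=(h-|u-\ell|)^+$. Hence
\begin{equation}\label{eq:value}
\mathcal U_0(a,\theta)=\mathcal U_0(a,0)+\tfrac14\langle\theta,F_a\rangle,\qquad F_a(y):=(h-|u_y-\ell_a(x_y)|)^+ .
\end{equation}
The function $(h-|u-\ell_a(x)|)^+$ has inner product $2h$ with $\pi_a$, and it differs from $F_a$ by at most $1/q$. Since $\|\pi_a\|_{L^1(\nu)}=2\|\phi\|_{L^1}$, the choice of $q$ gives
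\begin{equation}\label{eq:signal}
\langle\bar\pi_a,F_a\rangle=\langle\pi_a,F_a\rangle\geq h,\qquad\text{while}\qquad\|F_a\|\leq h .
\end{equation}

\emph{The answers.} Consider a call $\QMC(g_j,k_j,\delta_j)$ of cost $n_j=k_jL_j$, where $L_j=\lceil\log_2(1/\delta_j)\rceil$. Let $s_j$ be the standard deviation of $g_j$ under the uniform distribution on the $6M$ paths. In every valid instance each path has probability at least $3/(128M)\geq\frac19\cdot\frac1{6M}$, so $\sd(g_j)\geq s_j/3$. We answer with the true mean plus independent centred Gaussian noise of standard deviation $s_j/(6n_j)$. The error exceeds $\sd(g_j)/k_j$ with probability at most $2e^{-2L_j^2}\leq2^{-L_j}\leq\delta_j$, so this is a legitimate implementation.

\emph{The prior.} Given $a$, let the $\theta(y)$ be independent with law $\mathcal N(0,M\mu_a(y)/n)$. Then $\theta$ is invalid with probability at most $2Me^{-n/(16M)}\leq0.01$. Count invalid parameters as failures. We can fix the algorithm's coins so that its success probability $\mathrm{suc}(a,\theta)$ satisfies
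\begin{equation}\label{eq:suc}
\E_{a,\theta}[\mathrm{suc}(a,\theta)]\geq0.66 .
\end{equation}
The calls are now fixed, and $\sum_jn_j\leq n$. Discard constant integrands. Shift and rescale the others so that $g_j$ has uniform mean $0$ and $s_j=n_j$. Each noise then has standard deviation $1/6$.

\emph{A direction that the calls miss.} For $b\in\{0,1\}$ let $\Delta_{j,b}(y):=g_j(y,1,b)+g_j(y,-1,b)-2g_j(y,0,b)$, where the last argument is $X_2$. Then
\[
\E_{a,\theta}[g_j]=\E_{a,0}[g_j]+\tfrac14\langle\theta,D_{j,a}\rangle,\qquad D_{j,a}:=\Delta_{j,0}+\ell_a(x_y)(\Delta_{j,1}-\Delta_{j,0}),
\]
where the expectations are over the path of the indicated instance. Expanding $\ell_a$ shows that $D_{j,a}$ is a combination, with coefficients in $[-1,1]$, of $m+1$ functions $\psi_{j,i}$. These functions do not depend on $a$, and $\|\psi_{j,i}\|\leq Cn_j$. On functions of $y$, define the positive semidefinite operator
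\[
\Gamma f:=\frac1n\sum_{j,i}\langle\psi_{j,i},f\rangle\,\psi_{j,i}.
\]
The number $\tr\Gamma^{1/2}$ is the nuclear norm of the matrix with columns $\psi_{j,i}/\sqrt n$, written in an orthonormal basis. It is therefore at most $\sum_{j,i}\|\psi_{j,i}\|/\sqrt n\leq C\sqrt n$. Put $\omega_a:=\langle\bar\pi_a,\Gamma^{1/2}\bar\pi_a\rangle$. Applying Lemma~\ref{lem:ridge} to an orthonormal eigenbasis of $\Gamma$ gives
\[
\E_a[\omega_a]\leq Ch^d\tr\Gamma^{1/2}\leq Cc_0^d .
\]
Choose $c_0\leq1/8$ so that $\omega_a\leq1/4$ with probability at least $0.99$, and fix such an $a$.

Let $H$ be the spectral projection of $\Gamma$ onto eigenvalues larger than $1$. Then $H\preceq\Gamma^{1/2}$ and $(I-H)\Gamma(I-H)\preceq\Gamma^{1/2}$. In particular $\|H\bar\pi_a\|\leq1/2$. The vector $\vartheta:=\alpha(I-H)\bar\pi_a$ satisfies
\begin{align}
\langle\vartheta,F_a\rangle&\geq\alpha h/2,\label{eq:s1}\\
n\|\vartheta/\sqrt{\mu_a}\|^2&\leq2c_1^2\big(\|\bar\pi_a/\sqrt{\mu_a}\|^2+2\|H\bar\pi_a\|^2\big)\leq Cc_1^2,\label{eq:s2}\\
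\sum_j\langle\vartheta,D_{j,a}\rangle^2&\leq(m+1)\,n\langle\vartheta,\Gamma\vartheta\rangle\leq(m+1)c_1^2\,\omega_a\leq Cc_1^2 .\label{eq:s3}
\end{align}
Here Eq.~\eqref{eq:s1} follows from Eq.~\eqref{eq:signal}, and Eq.~\eqref{eq:s2} uses $|\bar\pi_a|\leq C\mu_a$ and $\mu_a\geq1/2$.

\emph{Shifting the prior.} The Kullback--Leibler divergence between the laws of $\theta$ and $\theta+\vartheta$ is $\frac n2\|\vartheta/\sqrt{\mu_a}\|^2\leq Cc_1^2$. Next, fix $\theta$ such that $\theta$ and $\theta+\vartheta$ are both valid. The two path laws have $\chi^2$-divergence
\[
\frac1M\sum_y\left(\frac{\vartheta(y)^2}{2(\mu_a(y)+\theta(y))}+\frac{\vartheta(y)^2}{2(\mu_a(y)-\theta(y))}\right)\leq2\|\vartheta/\sqrt{\mu_a}\|^2 .
\]
By Eqs.~\eqref{eq:s2} and~\eqref{eq:s3}, the two laws of all observations, namely $n$ paths and the noisy answers, have Kullback--Leibler divergence at most $Cc_1^2$. Choose $c_1$ so that, by Pinsker's inequality, the total variation distance is at most $0.01$ both for the two priors and for the two laws of the observations.

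Suppose that $\epsilon<\alpha h/16$. By Eqs.~\eqref{eq:value} and~\eqref{eq:s1}, the values at $\theta$ and $\theta+\vartheta$ differ by more than $2\epsilon$. Hence
\[
\mathrm{suc}(a,\theta)+\mathrm{suc}(a,\theta+\vartheta)\leq1.01 ,
\]
and this holds trivially if either parameter is invalid. Averaging over $\theta$ and using the closeness of the priors gives $\E_\theta[\mathrm{suc}(a,\theta)]\leq0.51$. Including the values of $a$ with $\omega_a>1/4$, the overall success probability is at most $0.52$. This contradicts Eq.~\eqref{eq:suc}.
\end{proof}

\section{Conclusions}

For bounded payoffs and bounded, well-conditioned bases, the quadratic speedup for optimal stopping does not require running the dynamic programming on a quantum computer. It is enough to estimate one mean per regression coefficient, all in one round, at a point found by classical sampling. In the black-box model, dropping one of these means raises the exponent of $1/\epsilon$ from $1$ to $2$. Choosing the calls before the sampling raises it to $2-2/m$ when $m\geq4$.

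Several questions remain. We have not determined the oblivious exponent for $m\leq3$, nor the exponent when a vector of means is charged at the lower rate of~\cite{CHJ}. The polynomial factors in $m$ and $T$ in Theorems~\ref{thm:one} and~\ref{thm:calls} are not optimized. Finally, our hard instances put much of their mass close to the exercise boundary. Margin conditions such as those of~\cite{Bel} exclude this, and fewer calls may suffice under them.

\appendix
\section{Proof of Lemma~\ref{lem:ridge}}\label{app}

\begin{proof}
Write $\widehat\phi(\xi)=\int\phi(s)e^{-i\xi s}ds$. The vanishing moments give $|\widehat\phi(\xi)|\leq C|\xi|^d$, and $\widehat\phi$ is bounded. Hence $|\widehat\phi(\xi)|^2\leq C|\xi|^d$ for all $\xi\in\R$.

Extend $g$ by zero to $\R^{d+1}$, and for every $a\in\R^{d+1}$ put
\[
W(a):=\iint g(x,u)\,h^{-1}\phi\Big(\frac{u-a_0-a'\cdot x}h\Big)\,dx\,du .
\]
This is a constant multiple of $\langle g,\pi_a\rangle$. Its Fourier transform in the variable $a_0$ is $\widehat\phi(-h\xi)\,\widehat g(-\xi a',\xi)$. We apply Plancherel's theorem in $a_0$, substitute $v=-\xi a'$, and apply Plancherel's theorem on $\R^{d+1}$:
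\[
\int_{\R^{d+1}}W(a)^2\,da=\frac1{2\pi}\int_\R\frac{|\widehat\phi(-h\xi)|^2}{|\xi|^d}\int_{\R^d}|\widehat g(v,\xi)|^2\,dv\,d\xi\leq Ch^d\|g\|^2 .
\]
The density of $a$ is bounded by a constant that depends only on $m$, and the lemma follows.
\end{proof}

\end{document}
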